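# On the rigidity of multiobjective second order invexity with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak duality for Wolfe type multiobjective second order symmetric dual programs rests on second order invexity with respect to a common function $\eta$, together with a cone condition on $\eta$. We ask how many independent objectives these hypotheses allow. The objectives are assumed to be smooth, to have nonsingular Hessians and to attain their minima on the constraint cone in $R^n$. We show that on the efficient set they span at most $n(n+3)/2$ dimensions modulo constants. If this dimension exceeds $n(n+1)/2+1$, they are locally quadratic on the interior of the efficient set. Both bounds are sharp for every closed convex cone with nonempty interior. On a dense open subset of the interior of the efficient set, we prove a splitting theorem at points with nondegenerate fourth derivative and, for $n=2$, a local classification involving Hessian metrics of constant curvature. Lauricella integrals give nonquadratic, nonseparable examples in every dimension.

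*Keywords:* Multiobjective programming; Symmetric duality; Second order invexity; Hessian metrics

## 1. Introduction

Symmetric duality for convex/concave kernels is due to Dantzig et al. [4], and Bazaraa and Goode [2] extended it to cones. Second order duals were introduced by Mangasarian [10] and Mond [12]. Devi [5] and Gulati et al. [7] studied them over cones under generalized invexity. Ahmad and Husain [1] corrected the multiobjective formulation and proved duality theorems for second order invex vector kernels. In their definition, one function $\eta_1$ serves all values of the second variable. If the theory is to cover all weights, it must also serve all objectives. Their hypothesis is therefore a condition on a whole convex cone of functions.

For a single function, Zălinescu [14] gave intrinsic characterizations of many second order generalized convexity notions. For several functions at first order, Martínez-Legaz [11] showed that invexity with a common $\eta$ amounts to invexity of all nonnegative combinations. Such first order families can be infinite dimensional on any open set, as the convex functions show. We know of no result on the size or form of a second order invex family.

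We prove that, for smooth functions with nonsingular Hessians and attained minima, such a family is finite dimensional on its efficient set. Consequently the kernel in [1] has finite rank on a product set containing all its saddle points. When the efficient set has interior points, we obtain sharp dimension bounds, local normal forms and a partial converse. The restrictions use only second order weak duality for weighted sums, so they persist under any other hypothesis that yields it.

Section 2 contains the definitions, and Section 3 the finite rank theorem. Section 4 treats the interior of the efficient set. Section 5 gives the converse and the examples, and Section 6 concludes the paper.

## 2. Notations and preliminaries

All objective functions are $C^\infty$. We write $D^jf$ for the $j$th derivative, viewed as a symmetric multilinear form, and

$$T_uf(w)=f(u)+Df(u)(w-u)+\tfrac12D^2f(u)(w-u,w-u).$$

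Let $C\subseteq R^n$ be a closed convex cone with nonempty interior and polar $C^*$, and let $S\supseteq C$ be open. The sets $C_1\subseteq S_1\subseteq R^n$ and $C_2\subseteq S_2\subseteq R^m$ are of the same kind. For $K:S_1\times S_2\to R^k$, $e=(1,\dots,1)^T$, $\lambda>0$ and $\lambda^Te=1$, the pair in [1] is

$$\begin{aligned}
\textbf{(WP)}\quad&\text{Minimize } K(x,y)-\big[y^Ts+\tfrac12p^T\nabla_{yy}(\lambda^TK)(x,y)p\big]e\\
&\text{subject to } s=\nabla_y(\lambda^TK)(x,y)+\nabla_{yy}(\lambda^TK)(x,y)p\in C_2^*,\quad x\in C_1,\\
\textbf{(WD)}\quad&\text{Maximize } K(u,v)-\big[u^Tr+\tfrac12q^T\nabla_{xx}(\lambda^TK)(u,v)q\big]e\\
&\text{subject to } r=\nabla_x(\lambda^TK)(u,v)+\nabla_{xx}(\lambda^TK)(u,v)q\in -C_1^*,\quad v\in C_2.
\end{aligned}$$

**Definition 1** [1,7]. A function $f:S\to R$ is *second order invex* with respect to $\eta:S\times S\to R^n$ if, for all $x,u\in S$ and $q\in R^n$,

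$$f(x)-f(u)\ge\eta(x,u)^T[\nabla f(u)+\nabla^2f(u)q]-\tfrac12q^T\nabla^2f(u)q.\tag{1}$$

The *cone condition* is

$$\eta(x,u)+u\in C\quad\text{for all }x\in C,\ u\in S.\tag{2}$$

**Remark 1.** In [1], condition (2) is written for $u\in C$. However, (WD) does not confine $u$ to $C_1$, and the proof of weak duality applies the condition to any dual feasible $u$. We therefore impose it on $S$. Note also that (1) holds for all positively weighted sums with one $\eta$ if and only if it holds for each objective.

**Definition 2.** A nonempty set $\mathcal F$ of functions on $S$, closed under addition and positive scaling, is *admissible* if each $f\in\mathcal F$ has positive definite Hessians, attains its minimum on $C$ at a (necessarily unique) point $x_f$, and satisfies

$$\min_{w\in C}T_uf(w)\le f(x_f)\quad\text{for all }u\in S.\tag{3}$$

Its *efficient set* is $P=\{x_f:f\in\mathcal F\}$. We write $V$ for the linear span of $\mathcal F$, and $d(\mathcal F)$ for the dimension of $V|_P$ modulo constants.

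If $\mathcal F$ is generated by $f_1,\dots,f_k$, then $P$ is the usual set of weakly efficient solutions on $C$. Part (i) of the next lemma is an elimination of $q$ of the kind carried out in [14].

**Lemma 1.**

*(i) A function $f$ is second order invex with respect to $\eta$ if and only if $\nabla^2f(u)$ is positive semidefinite and $T_uf(u+\eta(x,u))\le f(x)$ for all $x,u\in S$.*

*(ii) Let a collection of functions be second order invex with respect to one $\eta$ satisfying (2). If they have nonsingular Hessians and attain their minima on $C$, then their finite positive combinations form an admissible family.*

**Proof.** The right side of (1) equals

$$T_uf(u+\eta)-f(u)-\tfrac12(q-\eta)^T\nabla^2f(u)(q-\eta),$$

which gives (i). A continuous convex function with a unique minimizer on $C$ has bounded level sets in $C$. Hence every positive combination in (ii) attains its minimum, and (i) with $x=x_f$ gives (3). □

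**Remark 2.** Condition (3) is exactly weak duality between $\min_Cf$ and (WD) with $K=f$. Indeed, $T_uf(w)$ minus the dual objective equals

$$w^Tr+\tfrac12(w-u-q)^T\nabla^2f(u)(w-u-q).$$

This is nonnegative for $w\in C$ and feasible $q$. If $w=u+q$ minimizes $T_uf$ on $C$, then $q$ is feasible and the expression vanishes.

**Lemma 2.** *If $\mathcal F$ is admissible and $f\in\mathcal F$, then $D^3f(x_f)=0$ and $D^4f(x_f)(v,v,v,v)\le0$ for all $v$.*

**Proof.** Put $x=x_f$ and $u=x+tv$. Differentiation in $t$ shows that

$$T_uf(x)-f(x)=\tfrac12\int_0^ts^2D^3f(x+sv)(v,v,v)\,ds.\tag{4}$$

The vector $\xi=\nabla(T_uf)(x)-\nabla f(x)$ is $O(t^2)$, and it is $O(t^3)$ if $D^3f(x)=0$. For small $|t|$ we have $\nabla^2f(u)\succeq\alpha I$ with a fixed $\alpha>0$. Since $Df(x)(w-x)\ge0$ for $w\in C$,

$$\min_{w\in C}T_uf(w)\ge T_uf(x)-|\xi|^2/(2\alpha).$$

By (3), the right side of (4) is at most $|\xi|^2/(2\alpha)$. Taking both signs of $t$ gives $D^3f(x)(v,v,v)=0$ for every $v$. The same inequality then reads $\frac18t^4D^4f(x)(v,v,v,v)\le O(|t|^5)$. □

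## 3. Finite rank of second order invex kernels

**Theorem 1** (Finite dimension). *Let $\mathcal F$ be admissible and $g\in V$. If $Dg$ and $D^2g$ vanish at one point of $P$, then they vanish on $P$, and $g$ is constant on $P$. In particular,*

$$d(\mathcal F)\le n(n+3)/2.$$

**Proof.** Write $g=g_+-g_-$ with $g_\pm\in\mathcal F$, and fix $f_0,f_1\in\mathcal F$. Consider the functions

$$\varphi_\pm=(1-t)f_0+tf_1+\varepsilon g_\pm,\qquad t,\varepsilon\in[0,1].$$

The four functions involved are bounded below on $C$ and have bounded level sets there. So all the minimizers lie in one compact convex subset of $C$. On this subset the Hessians of all $\varphi_\pm$ are at least $\alpha I$, with $\alpha>0$, and their fourth derivatives have norm at most some $\beta$.

Let $\varphi,\tilde\varphi$ be two of these functions, with minimizers $x,\tilde x$. The optimality conditions give

$$\alpha|\tilde x-x|^2\le(D\varphi(\tilde x)-D\varphi(x))(\tilde x-x)\le D(\varphi-\tilde\varphi)(\tilde x)(\tilde x-x).$$

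Therefore

$$|\tilde x-x|\le\alpha^{-1}\|D(\varphi-\tilde\varphi)(\tilde x)\|.\tag{5}$$

Thus the minimizer $\gamma(t)$ of $(1-t)f_0+tf_1$ is Lipschitz in $t$, and the minimizers $x_\pm$ of $\varphi_\pm$ tend to $\gamma(t)$ as $\varepsilon\to0$.

By Lemma 2, $D^3\varphi_\pm(x_\pm)=0$. Using (5), we get

$$\varepsilon\|D^3g(x_-)\|=\|D^3\varphi_+(x_-)-D^3\varphi_+(x_+)\|\le\varepsilon\beta\alpha^{-1}\|Dg(x_-)\|.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields

$$\|D^3g(\gamma(t))\|\le\beta\alpha^{-1}\|Dg(\gamma(t))\|.\tag{6}$$

Hence $J(t)=(Dg,D^2g)(\gamma(t))$ satisfies $\|J'\|\le c\|J\|$ almost everywhere, for some constant $c$. By Gronwall's inequality, $J(0)=0$ implies $J\equiv0$, and then $g\circ\gamma$ is constant. The endpoints $x_{f_0},x_{f_1}$ are arbitrary points of $P$. Finally, a gradient and a Hessian together have $n(n+3)/2$ components. □

In particular, however many objectives generate $\mathcal F$, their efficient frontier lies in an affine subspace of dimension at most $n(n+3)/2$.

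**Corollary 1** (Finite rank). *Suppose that, for all $i$, $u\in C_1$ and $v\in C_2$,*

*(i) $K_i(\cdot,v)$ and $-K_i(u,\cdot)$ are second order invex with respect to fixed functions $\eta_1$ and $\eta_2$ satisfying (2) for $C_1$ and $C_2$, respectively; and*

*(ii) these functions have nonsingular Hessians and attain their minima on $C_1$ and $C_2$, respectively.*

*Then there is a set $P_1\times P_2$, containing every saddle point of every $\lambda^TK$ on $C_1\times C_2$, on which*

$$K(x,y)=\sum_{a=1}^{N_1}\sum_{b=1}^{N_2}\phi_a(x)\psi_b(y)K(x_a,y_b),\qquad N_1\le\tbinom{n+2}2,\quad N_2\le\tbinom{m+2}2.\tag{7}$$

*Here $x_a\in P_1$ and $y_b\in P_2$ are fixed points, and $\phi_a,\psi_b$ are scalar functions.*

**Proof.** By Lemma 1, the functions $K_i(\cdot,v)$ generate an admissible family. Let $P_1$ be its efficient set, and define $P_2$ in the same way from the functions $-K_i(u,\cdot)$. Every saddle point lies in $P_1\times P_2$.

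By Theorem 1, the first family spans a space of dimension $N_1\le\binom{n+2}2$ on $P_1$. Choose $N_1$ points whose evaluations form a basis of the dual space. Then $K(x,y)=\sum_a\phi_a(x)K(x_a,y)$ for $x\in P_1$ and $y\in C_2$. Expanding each $K(x_a,\cdot)$ on $P_2$ in the same way gives (7). □

If invexity is assumed for only one weight $\lambda$, the corollary can be applied to the scalar kernel $\lambda^TK$.

## 4. Structure on the interior of the efficient set

**Definition 3.** A linear space $W$ of functions on a connected open subset of $R^n$, containing the constants, is a *tangential system* if at every point $x$:

(a) the differentials $Dg(x)$, $g\in W$, span the dual of $R^n$;

(b) for $g\in W$, $Dg(x)=0$ implies $D^3g(x)=0$;

(c) some $g\in W$ has $Dg(x)=0$ and $D^2g(x)$ positive definite.

We write $d(W)$ for its dimension modulo constants.

**Lemma 3.** *Let $\mathcal F$ be admissible, and let $\Omega$ be the set of points of $\operatorname{int}P$ at which $V$ satisfies (a). Then $\Omega$ is open and dense in $\operatorname{int}P$. On each connected open subset of $\Omega$, the space $V$ and the constants span a tangential system $W$ with $d(W)=d(\mathcal F)$.*

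**Proof.** Openness is clear. In a nonempty open subset of $P$, choose a point $x_f$ where the span of the differentials has its largest dimension $r$. Near $x_f$, all members of $V$ are constant on a submanifold of dimension $n-r$ through $x_f$. Since $x_f$ is the only minimizer of $f$, we get $r=n$.

Property (b) follows from (6), and (c) holds with $g=f$ at $x_f$. Theorem 1 gives the equality of dimensions. □

Let $W$ be a tangential system. By (a) and (b), there is a unique smooth field $A$ of symmetric trilinear maps into $R^n$ such that

$$D^3g(a,b,c)=Dg\big(A(a,b,c)\big)\qquad(g\in W).\tag{8}$$

Along any path, (8) is a linear differential equation for $(Dg,D^2g)$. Hence the spaces

$$H_x=\{D^2g(x):g\in W,\ Dg(x)=0\}$$

form a smooth vector bundle of rank $d(W)-n\ge1$. Locally we fix a smooth positive definite section $h$ of this bundle. Differentiating (8) gives

$$D^4g(x)(a,b,c,v)=D^2g(x)\big(A(a,b,c),v\big)\quad\text{whenever }Dg(x)=0.\tag{9}$$

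Put $N_x=\{a:A(a,\cdot,\cdot)=0\}$ and $\rho(x)=n-\dim N_x$. By (9), $N_x$ is the kernel of $D^4g(x)$ for any $g$ as in (c). Thus $\rho$ is the rank of the fourth derivative at a minimizer.

The next lemma adapts Harrison's argument on the centre of a form of higher degree [8]. Orthogonality refers to $h$.

**Lemma 4.** *Fix $x$, and let $I=N_x^\perp$. For $B\in H_x$, define a self-adjoint operator $M_B$ by $B(a,b)=h(M_Ba,b)$. These operators preserve $I$ and $N_x$, and they commute on $I$. If $E$ is one of their joint eigenspaces in $I$, then $A(E,E^\perp,\cdot)=0$, and the values of $A$ on $E\times E\times E$ span $E$.*

**Proof.** By (9), the form $Q(a,b,c,v)=h(A(a,b,c),v)$ is symmetric, and so is $Q(a,b,c,M_Bv)$. The first fact shows that the values of $A$ span $I$. The second shows that $M_B$ can be moved from any argument of $Q$ to any other. In particular, $M_B$ preserves $N_x$, and hence $I$.

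For two such operators,

$$Q(MM'a,b,c,v)=Q(a,Mb,M'c,v)=Q(M'Ma,b,c,v).$$

So their commutator maps into $N_x$ and vanishes on $I$. If $a,b$ are eigenvectors of some $M_B$ with different eigenvalues, then $Q(a,b,\cdot,\cdot)=0$. Thus $Q$ is the direct sum of its restrictions to the joint eigenspaces in $I$, and the remaining assertions follow. □

We next show that these pointwise decompositions can be integrated. For vector fields, $\partial_vb$ denotes the ordinary derivative of $b$ along $v$.

**Lemma 5.** *Let $E_x$ be a smoothly varying sum of joint eigenspaces from Lemma 4, and put $F_x=E_x^\perp$. Assume that either*

*(i) $\rho=n$ at every point; or*

*(ii) every $H_x$ contains a form whose kernel is $E_x$.*

*Then $E_x$ is locally constant, and $\partial_cb\in F$ for all sections $b,c$ of $F$.*

**Proof.** Let $a,a_i$ be sections of $E$, and $b,c$ sections of $F$. The value $D^2g(a,b)$ vanishes wherever $Dg$ does. So there is a smooth bilinear map $G$, independent of $g$, with $D^2g(a,b)=Dg(G(a,b))$. Differentiate this along any $v$, use $D^3g(a,b,v)=0$, and evaluate at a critical point of $g$. This gives

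$$B(\partial_va,b)+B(a,\partial_vb)=B(v,G(a,b))\qquad(B\in H_x).\tag{10}$$

Compute $D^4g(a_1,a_2,b,c)$ in two ways, by differentiating $D^3g(a_1,a_2,b)=0$ along $c$ and $D^3g(a_1,b,c)=0$ along $a_2$. We obtain

$$A(a_1,a_2,\partial_cb)=A(\partial_{a_2}a_1,b,c).$$

The left side lies in $E$ and the right side in $F$, so both vanish. As $E\cap N=0$, it follows that $\partial_cb\in F$. In case (i), it also follows that $\partial_{a_2}a_1\in E$. In case (ii), this last conclusion follows from (10), with $v=a_2$ and a form $B$ whose kernel is $E$.

Now compute $D^4g(a_1,a_2,a_3,b)$ in two ways. Differentiating $D^3g(a_1,a_2,b)=0$ along $a_3$ shows that it equals $Dg$ applied to a vector of $E$, independent of $g$. Next put $a=A(a_1,a_2,a_3)$, and differentiate $D^3g(a_1,a_2,a_3)=Dg(a)$ along $b$. Comparing the results gives

$$\partial_ba+G(a,b)\in E.$$

Modulo $E$, this expression is tensorial in $a$, so the inclusion holds for every section $a$ of $E$. Taking $v=c$ and $B=h$ in (10), we find

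$$h(\partial_ca,b)=-h(c,\partial_ba).$$

Thus the operator $L_a$ on $F$, which sends $b$ to the $F$-component of $\partial_ba$, is skew.

Since $\partial_{a_2}a_1\in E$, the distribution $E$ is integrable and its leaves are open pieces of affine subspaces. Any vector of $E_x$ therefore extends to a section $a$ that is constant on each leaf. Its Jacobian $Da$ vanishes on $E$ and induces $L_a$ on $R^n/E$. Hence $\operatorname{div}a=\operatorname{tr}L_a=0$, and

$$0=\operatorname{div}(\partial_aa)=\partial_a\operatorname{div}a+\operatorname{tr}\big((Da)^2\big)=\operatorname{tr}(L_a^2).$$

A skew operator whose square has zero trace is zero. So every derivative of a section of $E$ lies in $E$, and $E$ is locally constant. □

**Theorem 2** (Dimension and gap). *Let $W$ be a tangential system and $\rho=\rho(x_0)$.*

*(i) We have*

$$d(W)\le n+\rho+\tfrac12(n-\rho)(n-\rho+1).\tag{11}$$

*(ii) Suppose that equality holds and that $\rho(x)$ is constant near $x_0$. Then, in suitable affine coordinates $(y_1,\dots,y_\rho,z)$ centred at $x_0$, the space $W$ consists near $x_0$ of the functions*

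$$q(z)+\sum_{j=1}^{\rho}\tau_j(z)^2\,\gamma_j\!\left(\frac{y_j}{\tau_j(z)}\right).\tag{12}$$

*Here $q$ is any polynomial of degree at most two, the $\tau_j$ are fixed affine functions with $\tau_j(0)=1$, and $\gamma_j$ is any solution of a fixed equation $\gamma_j'''=\omega_j(t)\gamma_j'$.*

*(iii) If $\mathcal F$ is admissible and $d(\mathcal F)>n(n+1)/2+1$, then each member of $\mathcal F$ is a quadratic polynomial on each component of $\operatorname{int}P$.*

**Proof.** By Lemma 4, the forms in $H_{x_0}$ have no terms mixing $I$ and $N_{x_0}$, and they are simultaneously diagonalizable on $I$. This gives (11).

For $\rho\ge1$, the right side of (11) is at most $n(n+1)/2+1$. Under the hypothesis of (iii), therefore, $A=0$ on $\Omega$. Lemma 3 now gives (iii).

In (ii), equality means that $I$ is a sum of joint eigenlines $E_1,\dots,E_\rho$, and that $H_x$ contains all forms for which $E_1,\dots,E_\rho,N_x$ are mutually orthogonal. The lines vary smoothly, since they correspond to simple eigenvalues of a suitable $M_B$. By Lemma 5(ii), each $E_j$ is spanned by a constant vector $e_j$, and $F_j=E_j^\perp$ is tangent to a foliation by pieces of hyperplanes.

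Taking $a=e_j$, $v\in F_j$ and $B=h$ in (10) gives $G(e_j,b)\in E_j$ for $b\in F_j$. In particular, for $l\ne j$, the vector $G(e_j,e_l)$ lies in $E_j\cap E_l$ and so vanishes.

Choose coordinates with $e_j=\partial/\partial y_j$ and $N_{x_0}=\{y=0\}$. Fix $j$. The leaf of $F_j$ through $te_j$ has an equation

$$y_j=t+\mu(t)^Tz,\qquad\mu(0)=0.$$

For $g\in W$, put $\gamma(t)=g(te_j)$. Since $D^3g(e_j,F_j,\cdot)=0$, the gradient of $\partial g/\partial y_j$ is constant on this leaf. By the properties of $G$, on the leaf we have

$$\frac{\partial^2g}{\partial y_j^2}=\gamma''(t),\qquad\frac{\partial g}{\partial y_j}=\gamma'(t)\big(1+\ell(t)^Tz\big),$$

where $\ell(t)$ does not depend on $g$. Differentiating the second equation in $t$, with $z$ fixed, gives

$$\gamma''(t)\,(\mu'(t)-\ell(t))^Tz=\gamma'(t)\,\ell'(t)^Tz.$$

By (a) and (c), the pair $(\gamma'(t),\gamma''(t))$ takes all values as $g$ varies. Thus $\ell$ is constant and $\mu(t)=t\ell$. With $\tau_j=1+\ell^Tz$, we get $t=y_j/\tau_j$ and $\partial g/\partial y_j=\tau_j\gamma'(y_j/\tau_j)$.

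Hence $g$ has the form (12) for some function $q(z)$. At the points $(0,z)$ we have $N=\bigcap_jF_j=\{y=0\}$. So $g(0,z)$, and therefore $q$, has degree at most two. The equation for $\gamma_j$ is (8) restricted to the $y_j$-axis. Finally, the functions (12) form a space whose dimension modulo constants is the right side of (11), so they all belong to $W$. □

**Theorem 3** (Splitting). *Let $W$ be a tangential system with $\rho(x_0)=n$. Then there is a decomposition $R^n=E_1\oplus\dots\oplus E_r$ such that, near $x_0$, every $g\in W$ has the form*

$$g(x)=g_1(x^1)+\dots+g_r(x^r),\qquad x^j\in E_j,\quad g_j\in W_j.$$

*Each $W_j$ is a tangential system on an open subset of $E_j$, with $d(W_j)=\dim E_j+1$. In particular, $d(W)\le n+r\le2n$.*

**Proof.** If $d(W)=n+1$, take $r=1$. Otherwise, choose a smooth section $B$ of $H$ that is not proportional to $h$ at $x_0$. Divide the eigenvalues of $M_B(x_0)$ into two nonempty groups. The corresponding spectral subspaces extend smoothly to distributions $E$ and $F$ near $x_0$, where $\rho$ is still $n$.

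Both are sums of joint eigenspaces, so both are constant by Lemma 5(i). For constant fields $a\in E$ and $b\in F$, equation (10) gives $G(a,b)=0$. Thus $D^2g(a,b)=0$, and $g$ is additively separable on a product neighbourhood.

Since $A$ maps $E\times E\times E$ into $E$, and likewise for $F$, each space of summands is a tangential system of full rank. Induction on $n$ completes the proof. □

It remains to consider systems with $d(W)=n+1$. Let $\psi$ have positive definite Hessian $h_{ij}=\psi_{ij}$, with inverse $h^{ij}$. Subscripts on $\psi$, $g$ and $\varphi$ denote partial derivatives, and repeated indices are summed. Put

$$\Gamma^l_{ij}=h^{lk}\psi_{ijk},\qquad\Pi_{ij,mk}=\Gamma^p_{ij}\psi_{pmk}.$$

Let $W_\psi$ be the space of functions $g$ such that, for some function $\varphi$,

$$g_{ij}+\Gamma^l_{ij}g_l=\varphi h_{ij}.\tag{13}$$

By the curvature formula for Hessian metrics [13, Section 2], $h$ has constant sectional curvature $\kappa$ if and only if

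$$\Pi_{ij,mk}-\Pi_{im,jk}=-4\kappa(h_{ij}h_{mk}-h_{im}h_{jk}).\tag{14}$$

For $n=2$, equation (14) always holds, with $\kappa$ the Gaussian curvature function.

**Theorem 4** (Hessian metrics).

*(i) Let $n\ge2$, and let $h=D^2\psi$ have constant sectional curvature $\kappa$. Then $W_\psi$ is locally a tangential system with $d(W_\psi)=n+1$. At a point where $Dg=0$ and $\varphi=1$, the fourth derivative of $g\in W_\psi$ is*

$$Q_{ijmk}=2\Pi_{ij,mk}+8\kappa h_{ij}h_{mk}-\psi_{ijmk}.$$

*(ii) If $n=2$, every tangential system with $d(W)=3$ is locally of this form.*

**Proof.** Whenever (14) holds, $Q$ is totally symmetric. Differentiate (13), and use (13) again to eliminate second derivatives. This gives

$$g_{ijm}=Q_{ijmk}h^{kl}g_l+(\varphi_m-8\kappa g_m)h_{ij}.\tag{15}$$

For $n\ge2$, symmetry in $j$ and $m$ is equivalent to $\varphi_m=8\kappa g_m$.

When $\kappa$ is constant, this equation and (13) form a first order system for $(g,Dg,\varphi)$ which, by (15), satisfies the Frobenius conditions. Its data at a point can therefore be prescribed freely. Together with (15) and (9), this proves (i).

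For (ii), the section $h$ spans $H_x$. Choose $g^x\in W$, smoothly in $x$, with $Dg^x(x)=0$ and $D^2g^x(x)=h(x)$. Differentiate these identities in $x_k$ and use (b). The function $\partial g^x/\partial x_k\in W$ then has gradient $(-h_{kl})_l$ and Hessian $\partial_kh$ at $x$. These functions and $g^x$ span $W$ modulo constants. Hence each $g\in W$ satisfies

$$g_{ij}+h^{lk}(\partial_kh_{ij})g_l=\varphi h_{ij}\tag{16}$$

for a smooth function $\varphi$ depending linearly on $g$.

Differentiating (16) at a critical point of $g$, and using (b), gives $D\varphi=0$ there. So $D\varphi$ depends linearly on $Dg$ alone. Thus $(Dg,\varphi)$ satisfies a linear first order system, for which a basis of $W$ modulo constants gives a fundamental matrix. If $\Delta$ is its determinant, Liouville's formula gives $\partial_m\log|\Delta|=-h^{ik}\partial_kh_{im}$. Therefore

$$\theta_m:=h^{ik}(\partial_mh_{ik}-\partial_kh_{im})=\partial_m\log|\Delta\det h|.$$

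Replacing $h$ by $e^wh$ adds $(n-1)\partial_mw$ to $\theta_m$, so we may arrange that $\theta=0$.

For $n=2$, put $t_i=\partial_1h_{i2}-\partial_2h_{i1}$. Then $\theta_1=h^{i2}t_i$ and $\theta_2=-h^{i1}t_i$, so $t_1=t_2=0$. Hence $h=D^2\psi$ locally, and (16) becomes (13).

Now (15) holds with $\kappa$ the Gaussian curvature, so $D\varphi=8\kappa\,Dg$. It follows that $D\kappa\wedge Dg=0$ for every $g\in W$, and (a) shows that $\kappa$ is constant. By (i), $W\subseteq W_\psi$ is an inclusion of spaces of equal dimension. □

**Corollary 2** (Two variables). *Let $n=2$, and let $\mathcal F$ be admissible. Near each point of a dense open subset of $\operatorname{int}P$, the space $W$ spanned by $\mathcal F$ and the constants is one of the following, in suitable affine coordinates:*

*(i) a space of polynomials of degree at most two;*

*(ii) the space of all $\gamma_1(y_1)+\gamma_2(y_2)$ with $\gamma_j'''=\omega_j\gamma_j'$;*

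*(iii) the space of all $q(z)+\tau(z)^2\gamma(y/\tau(z))$ with $\deg q\le2$ and $\gamma'''=\omega\gamma'$, for a fixed affine $\tau$;*

*(iv) the space $W_\psi$ of a Hessian metric of constant Gaussian curvature.*

**Proof.** Take the dense open subset of $\Omega$ on which $\rho$ is locally constant. If $\rho=0$, we have (i). Otherwise (11) gives $d(W)\le4$. If $d(W)=4$, Theorem 2(ii) gives (ii) or (iii). If $d(W)=3$, Theorem 4 gives (iv). □

**Remark 3.** Kito [9] showed that flat Hessian metrics are equivalent to solutions of the WDVV associativity equations; see also [13]. Theorem 4 thus links second order invexity to those equations. Ferapontov [6] found a different link between them and the affine geometry of hypersurfaces.

## 5. Existence of second order invex objectives

By Lemmas 2 and 3, an admissible family gives tangential systems whose fourth derivative is nonpositive at minimizers. We now prove the converse when the fourth derivative is strictly negative. The first step is a second order analogue of the criterion in [11].

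**Lemma 6.** *Let $f_1,\dots,f_k$ be convex on $R^n$, and let $Z\subset C$ be compact and convex. Suppose that each convex combination $f$ has a global minimizer $x_f\in Z$ with $T_uf(x_f)\le f(x_f)$ for all $u$. Then the $f_i$ are second order invex on $R^n$ with respect to one $\eta$ satisfying (2).*

**Proof.** Fix $x$ and $u$. The function $\sum_i\lambda_i[T_uf_i(w)-f_i(x)]$ is convex in $w\in Z$ and linear in $\lambda$. For each $\lambda$ in the simplex, its minimum over $Z$ is nonpositive. By the minimax theorem, some $w\in Z$ satisfies $T_uf_i(w)\le f_i(x)$ for all $i$. Put $\eta(x,u)=w-u$ and apply Lemma 1(i). □

**Theorem 5** (Existence). *Let $W$ be a tangential system near $x_0\in\operatorname{int}C$, and put $k=d(W)$. Suppose that some $f_0\in W$ satisfies*

$$Df_0(x_0)=0,\qquad D^2f_0(x_0)\succ0,\qquad D^4f_0(x_0)(v,v,v,v)<0\quad(v\ne0).$$

*Then there are smooth strongly convex functions $f_1,\dots,f_k$ on $R^n$, second order invex with respect to one $\eta$ satisfying (2), such that $x_0$ is interior to their efficient set and $1,f_1,\dots,f_k$ is a basis of $W$ near $x_0$.*

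**Proof.** Use coordinates centred at $x_0$, and normalize $f_0(0)=0$. Write $\mathcal Lf(u)=f(0)-T_uf(0)$. By (b) and (4),

$$\mathcal Lf_0(u)=-\tfrac18D^4f_0(0)(u,u,u,u)+O(|u|^5).$$

Choose $\delta>0$ so small that the ball $|u|\le2\delta$ lies in $C$ and in the domain of $W$. We also require that, on this ball, $D^4f_0$ be a negative definite quartic and $\mathcal Lf_0$ be positive except at $0$.

We first extend $f_0$. Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Put $\chi_\delta(u)=\chi(u/\delta)$ and

$$r=\chi_\delta\,\mathcal Lf_0+\delta^4(1-\chi_\delta).$$

Then $r>0$ away from $0$, and $r$ is constant for $|u|\ge2\delta$. Also $\|D^jr(u)\|\le c|u|^{4-j}$ for $j\le2$, with $c$ independent of $\delta$. Define the smooth function

$$\hat f(x)=\tfrac12D^2f_0(0)(x,x)-2\int_0^1(1-t)t^{-3}r(tx)\,dt.$$

On each ray, $\mathcal L$ acts as $\phi\mapsto\phi(0)-\phi+s\phi'-\frac12s^2\phi''$, whose kernel consists of the polynomials of degree at most two. Direct differentiation gives $\mathcal L\hat f=r$. Since $\hat f$ and $f_0$ agree to second order at $0$, they coincide on $Z=\{|x|\le\delta\}$.

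Differentiating under the integral, and integrating by parts for the second formula, we get

$$\|D^2\hat f(u)-D^2f_0(0)\|\le4c\delta^2,\qquad\nabla\hat f(u)-\nabla^2\hat f(u)u=2\int_0^1t^{-1}\nabla r(tu)\,dt.$$

So $\hat f$ is strongly convex if $\delta$ is small. Moreover, the coefficients of the polynomials $T_u\hat f$ are bounded uniformly in $u\in R^n$.

Now choose $g_1,\dots,g_k\in W$ with sum zero that span a complement of $\operatorname{span}\{1,f_0\}$. Put

$$f_i=\hat f+\varepsilon\chi_\delta g_i.$$

On $Z$, these functions and $1$ form a basis of $W$. For small $\varepsilon>0$, every convex combination $f$ of them is strongly convex, has a negative definite fourth derivative on $Z$, and has its minimizer at $x_f=O(\varepsilon)$. By (b), $D^3f(x_f)=0$.

If $u\in Z$, the third derivative of $f$ along the segment from $x_f$ to $u$ is nonpositive. Hence (4) gives $T_uf(x_f)\le f(x_f)$. If $u\notin Z$, the bound on the coefficients gives

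$$f(x_f)-T_uf(x_f)=r(u)+O(\varepsilon)$$

uniformly in $u$ and $f$. This is positive for small $\varepsilon$, because $r$ has a positive lower bound outside $Z$. Lemma 6 now provides $\eta$.

Finally, the gradients $\nabla f_i(0)$ span $R^n$ and sum to zero. So the origin is interior to the convex hull of the vectors $\nabla f_i(x)$ for all $x$ near $0$. Each such $x$ is therefore efficient. □

**Corollary 3** (Sharpness). *For every $C$ and every $0\le\rho\le n$, equality in (11) is attained at a point of $\Omega$ by finitely many strongly convex objectives on $R^n$ that are second order invex with respect to one $\eta$ satisfying (2). In particular, the bounds in Theorems 1 and 2(iii) are sharp.*

**Proof.** Use coordinates $(y_1,\dots,y_\rho,z)$ centred at an interior point of $C$. Apply the preceding construction in one variable, with $W=\operatorname{span}\{1,\cos,\sin\}$ and $f_0=-\cos$. It gives $f_1,f_2$ satisfying the hypothesis of Lemma 6 on an arbitrarily small interval.

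If $\rho<n$, choose a basis $q_j$ of the polynomials in $z$ of degree at most two, modulo constants, whose members are close to $|z|^2$ and have mean $|z|^2$. Take the objectives

$$c_1f_{i_1}(y_1)+\dots+c_\rho f_{i_\rho}(y_\rho)+c_0q_j(z),\qquad c_l,i_l\in\{1,2\},$$

omitting the last term if $\rho=n$. The inequality in Lemma 6 is additive over separate variables, so that lemma applies with a small box $Z\subset C$. The origin lies in $\Omega$ and has rank $\rho$. The dimension is $2\rho+(n-\rho)(n-\rho+3)/2$, which is the right side of (11). The cases $\rho=0$ and $\rho=1$ give the last assertion. □

The blocks in Theorem 3 can have any dimension. To show this, we use the classical Lauricella integrals and their flat connection, for which see [3].

**Theorem 6** (Nonseparable objectives). *For every $n$ and $C$, there are $n+1$ smooth strongly convex objectives on $R^n$, second order invex with respect to one $\eta$ satisfying (2), whose mean $f$ has $x_f\in\operatorname{int}P$ and*

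$$D^4f(x_f)(a,a,b,b)<0\quad\text{for all }a,b\ne0.$$

*In particular, $f$ is neither quadratic nor additively separable near $x_f$, in any affine coordinates.*

**Proof.** Let $X=\{t\in R^{n+1}:\sum_{i=0}^nt_i=0\}$, with the Euclidean inner product, and work where $t_0<\dots<t_n$. For $\sigma>0$, put $\nu=\sigma/(n+1)$ and

$$J_j^\sigma(t)=\int_{t_{j-1}}^{t_j}\prod_{i=0}^n|s-t_i|^{\nu}\,ds,\qquad j=1,\dots,n.$$

These functions are local coordinates on $X$. Indeed, suppose that all their derivatives along $v\in X$ vanish. Then $\sum_iv_i/(t_i-s)$ has a zero in each of the $n$ intervals. Its numerator has degree at most $n-1$, so $v=0$.

With $e_0,\dots,e_n$ the standard basis, define a product on $X$ by

$$a\circ b=\frac1{n+1}\sum_{i<j}\frac{(a_i-a_j)(b_i-b_j)}{t_i-t_j}(e_i-e_j).$$

The form $\langle a\circ b,c\rangle$ is symmetric, and $t\circ a=a$. Each $J=J_l^\sigma$ is invariant under a common translation of the $t_i$. Differentiation under the integral gives

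$$\partial_i\partial_jJ=-\nu\,\frac{\partial_iJ-\partial_jJ}{t_i-t_j}\qquad(i\ne j).$$

Together these facts give

$$D^2J(a,b)=\sigma\,DJ(a\circ b).\tag{17}$$

Thus $\nabla_ab=\partial_ab+\sigma\,a\circ b$ is the flat connection of the coordinates $J_1^\sigma,\dots,J_n^\sigma$. The derivative $(\partial_c\circ)(a,b)$ is symmetric in $a,b,c$, so the curvature of $\nabla$ is $\sigma^2[a\circ(b\circ c)-b\circ(a\circ c)]$. Hence the product is associative.

Fix $0<\sigma<1$ with $\sigma\ne1/3$. Take $x_j=J_j^\sigma(t)$ as decision variables, translated so that a chosen point lies in $\operatorname{int}C$. Derivatives with respect to $x$ are then the covariant derivatives $\nabla^jg$. Let

$$W=\operatorname{span}\{1,\ |t|^2,\ J_1^{3\sigma},\dots,J_n^{3\sigma}\}.$$

Suppose that $g\in W$ has coefficient $\mu/2$ on $|t|^2$, and put $\varphi=(1-3\sigma)\mu$. Equation (17), with $3\sigma$ in place of $\sigma$, gives

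$$D^2g(a,b)=3\sigma Dg(a\circ b)+\varphi\langle a,b\rangle.$$

Consequently, by associativity,

$$\nabla^2g(a,b)=2\sigma Dg(a\circ b)+\varphi\langle a,b\rangle,$$

$$\nabla^3g(a,b,c)=2\sigma Dg\big((\partial_c\circ)(a,b)+\sigma\,a\circ b\circ c\big).$$

At any point, $Dg$ and $\varphi$ can be prescribed freely. So $W$ is a tangential system in $x$, with $d(W)=n+1$.

Choose $f_0\in W$ with $Df_0=0$ and $\varphi=1$ at the chosen point. By (9),

$$\nabla^4f_0(a,a,b,b)=-2\sigma\big(\Lambda-\sigma|a\circ b|^2\big),\qquad\Lambda=\frac1{n+1}\sum_{i<j}\frac{(a_i-a_j)^2(b_i-b_j)^2}{(t_i-t_j)^2}.$$

Since $\sum_{i<j}(c_i-c_j)^2=(n+1)|c|^2$ on $X$, the Cauchy–Schwarz inequality gives $|a\circ b|^2\le\Lambda$. The fourth derivative above is therefore at most $-2\sigma(1-\sigma)\Lambda$.

If $a\ne0$, the pairs $\{i,j\}$ with $a_i\ne a_j$ form a connected graph on $\{0,\dots,n\}$. Hence $\Lambda=0$ forces $b=0$. Theorem 5 now applies, and the mean of the objectives it constructs equals $f_0$ near the chosen point. A separable function would have $D^4f(a,a,b,b)=0$ for $a$ and $b$ in different summands. □

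## 6. Conclusion

For smooth objectives with nonsingular Hessians and attained minima, second order weak duality for all weighted sums leaves only finitely many independent objectives on the efficient set. Under these assumptions, the second order invex kernels of (WP) and (WD) have finite rank on a product set containing their saddle points. When the efficient set has interior, the dimension bounds are sharp, and the local forms in two variables are determined on a dense open subset.

Three cases are not settled here. For $n\ge3$, Theorems 4 and 6 construct systems with $d(W)=n+1$ but do not classify them. For $n\ge3$ and $0<\rho<n$, normal forms are obtained only in the equality case of (11). Finally, Theorem 5 does not decide which tangential systems extend when the fourth derivative is only semidefinite.
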